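# Optimal Tree Queries for Register Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for register automata, such as $SL^\lambda$, observe a system through tree queries. A tree query for a symbolic suffix of length $m$ runs one test per equality pattern of its parameters, about $m^m$ tests in all. Restricting the suffix saves tests but gives up separating power. We ask how many tests can be saved without giving up anything, when the system is only known to have at most $r$ registers. We present an adaptive tree oracle whose cost grows as $(r+1)^m$. For prefixes with at most $r$ values, it is optimal within a factor $1+2/(r+1)$ on every system. We then show that no restriction fixed in advance can match it. The smallest lossless restriction has $\rho_r^{\,m+o(m)}$ instances, where $\rho_r\in(r+1,r+2)$ solves $\rho(\rho-1)\cdots(\rho-r)=(r+2)!/2$. The same constant governs random search for counterexamples, for which we give an exactly optimal distribution of data values.

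## 1 Introduction

*Active automata learning* [1] builds a model of a system under learning (SUL) from tests, also called *membership queries*. When behavior depends on data parameters, a suitable model is a *register automaton* (RA). The RA learners $SL^*$ [4], $SL^\lambda$ [5] and $SL^\lambda_=$ [7] group their tests into *tree queries*. Given a prefix $u$ and a symbolic suffix $\mathbf v=\alpha_1(p_1)\cdots\alpha_m(p_m)$, a tree query determines which instances of $\mathbf v$ are accepted after $u$.

Tree queries are expensive, because they test every pattern of equalities among the parameters and the values of $u$. Dierl et al. [5] charge $O(m^m)$ tests for one tree query in counterexample analysis. They reduce this cost by *restricting* suffixes, for example by requiring a parameter to be fresh. Such a restriction is chosen to preserve one known separation, and it may lose others.

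This leaves a natural question: *how far can a suffix be restricted without losing any separating power?* If nothing is known about the SUL, no pattern can be omitted. We therefore assume a bound $r$ on the number of registers, and no bound on the number of locations. In this paper, we answer the question for the theory of equality, in three settings.

1. **Adaptive tests.** We give a tree oracle whose cost grows as $(r+1)^m$. If the prefix has $k\le r$ distinct values, it is optimal within a factor $1+2/(r+1)$ on every SUL. If $k>r$, the optimal cost is $\Theta\big(\binom kr(r+1)^{m-1}\big)$, with absolute constants, once $m$ exceeds a threshold of order $r\log r$ (Theorem 1).
2. **Tests fixed in advance.** The smallest lossless restriction has $\rho_r^{\,m+o(m)}$ instances (Theorem 2), where $\rho_r$ is the unique solution greater than $r$ of
$$\rho(\rho-1)\cdots(\rho-r)=\tfrac12\,(r+2)!\,. \tag{1}$$
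For example, $\rho_1=(1+\sqrt{13})/2\approx2.303$, $\rho_2\approx3.435$ and $\rho_3\approx4.510$.
3. **Random tests.** We determine exactly the best probability of finding a counterexample that a distribution of data values can guarantee. It is $\Theta(\rho_r^{-m})$ for fixed $r$, and a simple random walk achieves this order (Theorem 3).

**Related Work.** The closest work is $SL^\lambda$ [5] and its successor $SL^\lambda_=$ [7]. The latter often restricts a suffix to a single test, again in order to preserve a particular separation. Garhewal et al. [9] compute complete trees with one test per path of the SUL, but they need taint information from its code. We know of no earlier tight bounds for black-box tree queries.

Working over a small data domain is an old idea. Kaminski and Francez [10] rename the values in a run of one automaton into a small set. Applied to a product automaton, this gives lossless restrictions with growth rate $2r+1$. Berg, Jonsson and Raffelt [3] infer symbolic machines from their behavior on a small domain. Our Lemma 2 is a statement of this kind, for which we claim no novelty, and it gives the rate $r+2$. Both optimal rates turn out to be smaller.

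We borrow several tools: the division of a word into phases from the analysis of paging [6], Pikhurko's covering designs [13], connectivity under edge sampling (cf. Karger [11]), and the rounding of fractional covers of products (cf. Lovász [12]).

**Outline.** Section 2 explains the ideas on an example, and Section 3 fixes definitions. Section 4 presents the oracles, Section 5 states their properties, and Section 6 compares the resulting numbers of tests. The appendices contain the proofs.

## 2 Main Ideas

Consider one action, the empty prefix, and a suffix of length three. Let $f$ accept $d_1d_2d_3$ iff $d_2\ne d_1$ and $d_3\ne d_1$. Let $g$ accept it iff $d_2\ne d_1$ and $d_3=d_2$. Each needs one register. They agree on the patterns $000$, $001$, $010$ and $011$, and differ only on $012$. So tests with $r+1$ values do not determine a tree.

They nearly do, however. After reading $01$, a one-register SUL has forgotten $0$ or $1$, and it treats the forgotten value as fresh. For a suffix of any length, the whole subtree below $012$ is therefore a renamed copy of the subtree below $010$ or of the one below $011$. Once those two are known, a single test tells us which. Our adaptive oracle applies this step bottom-up.

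A restriction fixed in advance cannot know which test will be needed. Moreover, the example can be nested. If accept and reject are replaced by two trees that are already hard to distinguish, the resulting trees are harder still to distinguish. In this way we construct many disjoint sets of words, each of which must contain a test.

The matching upper bound comes from parity. Among $r+2$ values, an automaton has always forgotten at least two, and swapping them in the rest of the word does not change its answer. So it accepts an even number of the $(r+2)!$ renamings of the rest of the word. Two automata that disagree on one renaming must then disagree on a second. Counterexamples thus double each time $r+1$ distinct values have been read, which explains the factor $\frac12$ in (1).

## 3 Register Automata and Tree Queries

We use the RAs of [5] over the theory $\langle\mathcal D,\{=\}\rangle$ with $\mathcal D=\mathbb N$. A transition reads an action with one parameter $p$, checks a guard made of equalities and disequalities, and assigns to each register of its target location an old register or $p$. Our RAs are deterministic and complete, have no constants, and start without registers. An *$r$-RA* has at most $r\ge1$ registers in each location. Registers may hold equal values.

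We write $\mathit{Vals}(w)$ for the set of values in $w$, $S+d$ for $S\cup\{d\}$, and $S-d$ for $S\setminus\{d\}$. The permutation $(d\,e)$ swaps $d$ and $e$, and is the identity if $d=e$. Permutations act on words letter by letter.

**Trees.** A symbolic suffix $\mathbf v$ of length $m$ fixes the actions, so we identify its instances with words in $\mathcal D^m$. For a language $\mathcal L$, the result $\mathcal L[u,\mathbf v]$ of a tree query is then a function $f:\mathcal D^m\to\{+,-\}$. Once $f$ is known, its symbolic decision tree can be built without further tests.

The *residual* of $f$ after $x$ is $f_x(w)=f(xw)$. For a permutation $\pi$ of $\mathcal D$, let $\pi f=f\circ\pi^{-1}$. A finite set $S$ *supports* $f$ if $\pi f=f$ for all $\pi$ that fix $S$ pointwise. A function with a finite support has a least one [8]. We call it the set $\mathit{mem}(f)$ of *memorable* values. It satisfies $\mathit{mem}(\pi f)=\pi(\mathit{mem}(f))$. We use three elementary facts.

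- **(F1)** $\mathit{mem}(f_d)\subseteq \mathit{mem}(f)+d$.
- **(F2)** If $d,e\notin \mathit{mem}(f)$, then $f_e=(d\,e)f_d$.
- **(F3)** Let $e\notin S$. Let $h_d$ be supported by $S$ for each $d\in S$, and let $h_e$ be supported by $S+e$. Then exactly one $f$ supported by $S$ has $f_d=h_d$ for all $d\in S+e$. We denote it by $\mathit{Node}(S,e,h)$.

The first two are immediate. In the third, (F2) forces $f_c=(e\,c)h_e$ for $c\notin S$. This $f$ is supported by $S$, because $(e\;\pi c)\,\pi\,(e\,c)$ fixes $S+e$ pointwise whenever $\pi$ fixes $S$ pointwise.

**Definition 1.** An *$r$-tree* of depth $m$ is a finitely supported function $f:\mathcal D^m\to\{+,-\}$ with $|\mathit{mem}(f_x)|\le r$ for all words $x$ of length at most $m$.

Residuals and renamings of $r$-trees are $r$-trees. So is $\mathit{Node}(S,e,h)$, if $|S|\le r$ and every $h_d$ is an $r$-tree.

**Lemma 1.** *The functions $\mathcal L[u,\mathbf v]$, where $\mathcal L$ ranges over the languages of $r$-RAs, are exactly the $r$-trees of depth $m$ supported by $\mathit{Vals}(u)$.*

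**Lemma 2.** *Let $f\ne g$ be $r$-trees of the same depth.*

*(a) If a set $C$ of $r+1$ values supports both, and $z\notin C$, then they differ on a word over $C+z$.*

*(b) In any case, they differ on a word with at most $r+2$ distinct values.*

**Oracles and Restrictions.** A *tree oracle* is a deterministic procedure that receives $u$, $\mathbf v$ and $r$, tests words $uw$ with $w\in\mathcal D^m$, and returns $\mathcal L[u,\mathbf v]$ whenever the SUL is an $r$-RA. Its cost is the number of tests.

A *restriction* of $\mathbf v$ is a set $W\subseteq\mathcal D^m$ of instances to be tested. It is *lossless* for $u$ if any two distinct $r$-trees supported by $\mathit{Vals}(u)$ differ on $W$. Its tests then determine $\mathcal L[u,\mathbf v]$, and hence every register, guard and separation that the unrestricted suffix reveals.

Throughout, $k=|\mathit{Vals}(u)|$, $q=r+2$ and $\rho=\rho_r$. The left side of (1) is increasing for $\rho>r$. It equals $(r+1)!$ at $r+1$ and $(r+2)!$ at $r+2$, so $r+1<\rho<r+2$.

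## 4 The Oracles

**The Adaptive Tree Oracle.** Algorithm 1 uses a set $C$ of $r+1$ values and a spare value $z\notin C\cup \mathit{Vals}(u)$. If $k\le r+1$, we choose $C\supseteq \mathit{Vals}(u)$ and call $\mathit{Tree}(\epsilon)$.

> **Algorithm 1.** Function $\mathit{Tree}(x)$.
>
> 1. If $|x|=m$, test $ux$ and return the answer.
> 2. Let $K=C\cap \mathit{Vals}(ux)$.
> 3. If $K\neq C$, let $e=\min(C\setminus K)$, compute $h_d=\mathit{Tree}(xd)$ for $d\in K+e$, and return $\mathit{Node}(K,e,h)$.
> 4. Compute $h_d=\mathit{Tree}(xd)$ for $d\in C$.
> 5. Let $A=\{a\in C: a\notin \mathit{mem}(h_d)\text{ for all }d\in C-a\}$. Abort if $A=\emptyset$.
> 6. While there are $a,b\in A$ with $(a\,z)h_a\ne(b\,z)h_b$: choose a word $w$ over $C+z$ on which these differ, test $uxzw$, and remove from $A$ every $c$ for which $((c\,z)h_c)(w)$ is not the answer.
> 7. Return $\mathit{Node}(C-a,a,h)$ for $a=\min A$.

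The set $A$ holds the candidates for a value that the SUL has forgotten after $ux$.

**Long Prefixes.** If $k>r+1$, we do not know which values of $u$ are memorable. We take a smallest family of $(r+1)$-subsets of $\mathit{Vals}(u)$ such that every $r$-subset lies in one of them, and run Algorithm 1 with each member as $C$. While two different results remain, we test a word on which they differ and discard the refuted one.

**Phases.** A *pool* is a set $P$ of $q$ values. We cut a word $w$ from left to right into *phases*, ending each phase as soon as it contains $r+1$ distinct values. This gives $w=y_1\cdots y_J\,y_{J+1}$, with $J=J(w)$ phases followed by a possibly empty *tail* $y_{J+1}$ that has at most $r$ distinct values.

**The Random Walk.** Algorithm 2 chooses data values for random tests. It does not need to know the length of the test.

> **Algorithm 2.** Start with $V=\emptyset$ and repeat:
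>
> 1. With probability $|V|/\rho$, output a uniformly random value of $V$. Otherwise output a uniformly random value of $P\setminus V$ and add it to $V$.
> 2. If $|V|=r+1$, reset $V$ to $\emptyset$.

**Cells.** For $j\le J$, let $y_j^-$ be $y_j$ without its last letter, and let $y_{J+1}^-=y_{J+1}$. The *windows* of $w$ are the intervals of positions occupied by the factors $y_j$ for $j\le J+1$, and by the factors $y_jy_{j+1}^-$ for $j\le J$.

The *cell* $[w]$ of a word $w\in P^m$ consists of all words in $\mathcal D^m$ that have the same equality pattern as $w$ inside each window. Such words are cut at the same positions as $w$, so any two cells are equal or disjoint. Let $Z(m)$ be the number of cells. The *cell distribution* picks a cell uniformly, and then picks uniformly one of its words over $P$.

## 5 Correctness and Complexity

We begin with the adaptive oracle. Define $N(j,m)=(r+1)^m$ for $j\ge r$. For $j<r$, let $N(j,0)=1$ and
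$$N(j,m)=j\,N(j,m-1)+N(j+1,m-1).$$
In particular, $N(0,m)$ counts the equality patterns of length $m$ with at most $r+1$ values.

**Theorem 1.** *The procedure of Section 4 is a tree oracle.*

*(a) If $k\le r$, it uses fewer than $\big(1+\frac2{r+1}\big)N(k,m)$ tests. Every tree oracle uses at least $N(k,m)$ tests on every $r$-RA.*

*(b) If $k>r$, it uses at most $12.5\binom kr(r+1)^{m-1}$ tests. If also $m\ge27(r+1)\ln(4r+4)$, every tree oracle uses at least $\frac12\binom kr(r+1)^{m-1}$ tests on some $r$-RA.*

Given a register bound, this replaces the cost $O(m^m)$ of a tree query in [5] by $O(n^r(r+1)^m)$, for prefixes with at most $n$ values. The lower bounds concern complete tree queries. A learner may avoid asking them.

The next lemma is the source of the remaining lower bounds.

**Lemma 3.** *For every $w\in P^m$, there are distinct $r$-trees with empty support that agree outside $[w]$.*

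**Theorem 2.** *For $m\ge2$, the size $\Lambda$ of a smallest lossless restriction satisfies*
$$\frac{\rho_r^{\,m}}{(r+2)!}\;\le\; Z(m)\;\le\;\Lambda\;\le\;(k+1)^{r+2}\,\rho_r^{\,m}\,2^{O(\sqrt m\log m)},$$
*where the implied constant depends only on $r$. Moreover, $\rho_r=r+2-(1+o(1))/\log_2r$ as $r\to\infty$.*

Thus, for fixed $r$ and $k$, an exponentially small fraction of the words over $r+2$ values retains all separating power. Yet every lossless restriction is exponentially more expensive than the adaptive oracle.

Finally, consider a random search for counterexamples along a fixed sequence of $m$ actions. The *guarantee* of a distribution on $\mathcal D^m$ is the least probability with which it separates two $r$-RAs that differ on some instance of this sequence.

**Theorem 3.** *The largest possible guarantee is exactly $1/Z(m)$, and the cell distribution attains it. The guarantee of Algorithm 2 is at least $\frac12\rho_r^{-m}$ for every $m$.*

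A tester who uses the hypothesis can do better. Run Algorithm 1 with the empty prefix on a hypothesis that is an $r$-RA, and record its tests. Any $r$-RA that passes these tests produces the same run, and so has the same tree. This is the usual passage from learning to conformance testing [2]. It gives a complete test suite for the action sequence with fewer than $(1+\frac2{r+1})N(0,m)$ tests.

## 6 Evaluation

Table 1 evaluates the bounds for the empty prefix. Its entries are computed from formulas; we report no experiments. Exhaustive testing costs the Bell number of $m$. For $Z(m)$, put $T_j=\prod_{i=1}^j\frac{x}{1-ix}$, the generating function of the patterns with exactly $j$ values. The cell sizes in Appendix C give
$$\sum_m Z(m)x^m=\sum_{j=0}^rT_j+\frac{xT_r}{1-\frac{q!}{2}xT_r}\sum_{j=0}^r\frac{q!}{(q-j)!}T_j .$$

**Table 1.** Number of tests for one tree query.

| $r$ | $m$ | Exhaustive | Any lossless restriction, at least | Algorithm 1, at most | Any oracle, at least |
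|---|---|---:|---:|---:|---:|
| 1 | 10 | 115,975 | 1,667 | 1,024 | 512 |
| 1 | 15 | 1,382,958,545 | 108,005 | 32,768 | 16,384 |
| 2 | 10 | 115,975 | 24,111 | 16,403 | 9,842 |
| 2 | 15 | 1,382,958,545 | 11,520,947 | 3,985,808 | 2,391,485 |

The savings are large when the suffix is long compared with $r$. When $r\ge k+m$, the number $N(k,m)$ counts all patterns, and exhaustive testing is optimal.

## 7 Conclusion

We have determined what a bound on the number of registers is worth in a tree query. The cost per suffix symbol is a factor $r+1$ for adaptive tests, and a factor $\rho_r$ for tests that are fixed in advance or drawn from a fixed distribution. Our smallest lossless restrictions come from a probabilistic argument, and an explicit construction remains open. So do the corresponding rates for actions of higher arity and for ordered data.

## A Proofs for Trees

**Proof of Lemma 1.** Let $f=\mathcal L[u,\mathbf v]$ for an $r$-RA. The register contents after $ux$ support $f_x$. There are at most $r$ of them, and they occur in $ux$.

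Conversely, let $f$ be an $r$-tree supported by $\mathit{Vals}(u)$. Our automaton first reads $|u|$ symbols. It stores the values at the positions where the elements of $\mathit{mem}(f)$ first occur in $u$.

Up to renaming, $f$ has finitely many residuals. For a representative $g$ of each class, take a location with one register per element of $\mathit{mem}(g)$. The valuation $\pi|_{\mathit{mem}(g)}$ in this location stands for $\pi g$. Give the location one transition for each $d\in \mathit{mem}(g)$, taken when the register of $d$ is the first one equal to $p$, and one transition for all other values. By (F2), the latter can be represented by a single $d\notin \mathit{mem}(g)$.

The transition for $d$ leads to the class of $g_d$, whose registers can be filled by (F1). Residuals of depth zero determine acceptance, and all other input leads to a rejecting sink. ∎

**Proof of Lemma 2.** (a) We use induction on the depth, the case of depth zero being trivial. If $f_d\ne g_d$ for some $d\in C$, then $C$ supports both residuals and the induction hypothesis applies.

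Otherwise $f_z\ne g_z$ by (F3). Choose $a\in C\setminus \mathit{mem}(f)$ and $b\in C\setminus \mathit{mem}(g)$. By (F2), $f_z=(a\,z)f_a$ and $g_z=(b\,z)g_b$, so $a\ne b$. By (F1), $f_a=g_a$ is supported by $C-b$. Hence $f_z$ is supported by $C-a-b+z$, and by symmetry so is $g_z$. Apply the induction hypothesis to $f_z$ and $g_z$, with the set $C-a+z$ and the spare value $a$.

(b) If $\mathit{mem}(f)=\mathit{mem}(g)$, use (a). Otherwise we may assume that there is $a\in \mathit{mem}(f)\setminus \mathit{mem}(g)$. Choose $e$ outside both sets. The trees $f$ and $(a\,e)f$ have different least supports, both contained in $\mathit{mem}(f)+e$. By (a), some $w$ with at most $r+2$ values has $f(w)\ne f((a\,e)w)$. Since $g(w)=g((a\,e)w)$, one of these two words separates $f$ and $g$. ∎

## B Proof of Theorem 1

**The steps are well defined.** We show by induction that, whatever the test results, a call that does not abort returns an $r$-tree supported by $C\cap \mathit{Vals}(ux)$. In line 3, the conditions of (F3) hold by the induction hypothesis. In line 7, they hold by the definition of $A$.

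For distinct $a,b\in A$, both $(a\,z)h_a$ and $(b\,z)h_b$ are supported by $C-a-b+z$. So Lemma 2(a) provides the word in line 6. Each iteration removes exactly one of $a$ and $b$, and possibly other candidates. Thus $A$ stays nonempty, and there are at most $r$ iterations. If $|x|=m-1$, the $h_d$ are constants and there is at most one iteration.

**Correctness.** Let $f=\mathcal L[u,\mathbf v]$ and suppose $\mathit{mem}(f)\subseteq C$. We show that $\mathit{Tree}(x)=f_x$, by induction on $m-|x|$. Line 1 is clear. By (F1), $K$ supports $f_x$, so line 3 is correct by (F3).

If $K=C$, choose $a^*\in C\setminus \mathit{mem}(f_x)$. Then $a^*\in A$ in line 5 by (F1), and $(a^*\,z)h_{a^*}=f_{xz}$ by (F2). So $a^*$ is never removed, and the final $a$ also satisfies $(a\,z)h_a=f_{xz}$. The returned tree and $f_x$ are both supported by $C$, and they have the same residual after each $d\in C+z$. They are equal by (F3).

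For a long prefix, some member $C$ of the family contains $\mathit{mem}(f)$. Its result is $f$, which is never discarded.

**Upper bounds.** One run reaches line 1 at most $N=N(k,m)$ times. In the full recursion tree, a call with $K=C$ and $|x|=m-i$ has $(r+1)^i$ of the $N$ leaves below it. So there are at most $N/(r+1)^i$ such calls, and line 6 uses fewer than
$$\frac N{r+1}+r\sum_{i\ge2}\frac N{(r+1)^i}=\frac{2N}{r+1}$$
tests in total. This gives the upper bound in (a), and in (b) for $k=r+1$.

For larger $k$ we use [13, Theorem 1.1]: for all $k>s\ge1$, a $k$-set has a family of at most $\frac{6.239}{s+1}\binom ks$ subsets of size $s$ such that every $(s+1)$-subset contains one of them. Take $s=k-r-1$ and pass to complements. Our family of sets $C$ then has at most $\frac{6.239}{r+1}\binom kr$ members. Each accounts for at most $2(r+1)^m$ tests, including the test that discards its result.

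**Lower bound in (a).** We prove the following claim by induction on $m$.

> If an $r$-tree $f$ of depth $m$ is supported by a set $S$ of size $j\le r$, and $|W|<N(j,m)$, then another $r$-tree supported by $S$ agrees with $f$ on $W$.

For $m=0$, the set $W$ is empty and we flip $f$. For $m>0$, fix $e\notin S$. A word $w\in W$ that starts with $c\notin S$ can be replaced by $(c\,e)w$, since no tree supported by $S$ distinguishes the two. So assume that all words of $W$ start in $S+e$, and put $W_d=\{t:dt\in W\}$.

With $j'=\min(j+1,r)$, we have $N(j,m)=jN(j,m-1)+N(j',m-1)$. Hence one of two cases holds.

- $|W_d|<N(j,m-1)$ for some $d\in S$. Apply the induction hypothesis to $f_d$ and $S$.
- $|W_e|<N(j',m-1)$. Apply it to $f_e$ and a set $S'$ of size $j'$ with $\mathit{mem}(f_e)\subseteq S'\subseteq S+e$.

In both cases, replace that residual and reassemble the tree by (F3). This proves the claim. Now let $S=\mathit{Vals}(u)$, let $W$ be the instances that the oracle tests, and use Lemma 1.

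**Lower bound in (b).** For an $r$-subset $S\subseteq \mathit{Vals}(u)$ and $y\in(S+{*})^m$, let $X(S,y)$ be the set of words that become $y$ when all values outside $S$ are replaced by $*$. Its indicator is an $r$-tree, since $S$ supports all its residuals. On the SUL that rejects everything, an oracle must therefore test a word in every $X(S,y)$.

Let $\mu=m/(r+1)$. Call $(S,y)$ *balanced* if each of the $r+1$ symbols occurs in $y$ more than $2\mu/3$ and fewer than $4\mu/3$ times. By the Chernoff bound, the fraction of unbalanced pairs is at most $2(r+1)e^{-\mu/27}\le\frac12$.

Suppose $w\in X(S,y)$ for a balanced pair. Then at most $r+1$ values occur more than $2\mu/3$ times in $w$, namely those in $S$ and at most one other. Any balanced pair $(S',y')$ with $w\in X(S',y')$ has $S'$ among these values, and $S'$ and $w$ determine $y'$. So one test serves at most $r+1$ of the at least $\frac12\binom kr(r+1)^m$ balanced pairs. ∎

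## C Proofs for Restrictions and Random Tests

Fix a pool $P$. Let $\mathfrak S$ be its group of permutations, extended to $\mathcal D$ by the identity.

**Weights.** In Algorithm 2 with $|V|=j$, each value of $V$ has probability $1/\rho$, and each other pool value has probability $\frac1\rho\cdot\frac{\rho-j}{q-j}$. By (1), the factors $\frac{\rho-j}{q-j}$ multiply to $\frac12$ over a phase. Over a tail they multiply to a number in $[\frac12,1]$. So the first $n$ outputs form a given word $w\in P^n$ with probability
$$\tfrac12\,2^{-J(w)}\rho^{-n}\le\Pr(w)\le2^{-J(w)}\rho^{-n}. \tag{2}$$
Summing over $w$ gives
$$\rho^n\le\sum_{w\in P^n}2^{-J(w)}\le2\rho^n. \tag{3}$$

**Cell Sizes.** If $J(w)=0$, then $[w]\cap P^m$ is the $\mathfrak S$-orbit of $w$. If $J=J(w)\ge1$, it has exactly $q!\,2^{J-1}$ elements. Indeed, there are $q!$ choices for the first phase. Once $y_j$ is chosen, the pattern of $y_jy_{j+1}^-$ determines $y_{j+1}^-$, because only one pool value is missing from $y_j$. If $y_{j+1}$ is a phase, there are then two choices for its last letter.

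Since $Z(m)=\sum_{w\in P^m}1/|[w]\cap P^m|$, inequality (3) gives
$$\rho^m/q!\le Z(m)\le2\rho^m. \tag{4}$$

**Proof of Lemma 3.** Let $V_j=\mathit{Vals}(y_j^-)$ for $j\le J$. Let $V_{J+1}$ be any $r$-subset of $P$ that contains the values of the tail.

For $0\le i\le m$, write the prefix of length $i$ as $w_{\le i}=y_1\cdots y_{j-1}x$, where $x$ is a prefix of $y_j^-$. We define sets $S_i,T_i$ of at most $r$ values.

- If $j=1$, let $S_i=T_i=\mathit{Vals}(x)$.
- If $j>1$, let $c$ be the pool value missing from $y_{j-1}$. Call $i$ *split* if $c\in V_j\setminus \mathit{Vals}(x)$. In that case, put $K=V_j-c$, write $\mathit{Vals}(y_{j-1})=K+a+b$ with $a<b$, and let $S_i=K+a$ and $T_i=K+b$.
- If $j>1$ and $i$ is not split, let $S_i=T_i=V_j$.

If $j>1$ and $x$ is empty, then $S_i\cup T_i\subseteq \mathit{Vals}(y_{j-1})$, whether or not $i$ is split.

For $i=m,\dots,0$, we construct distinct $r$-trees $f^i,g^i$ of depth $m-i$, supported by $S_i$ and $T_i$ respectively, such that
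$$f^i(t)\ne g^i(t)\quad\text{implies}\quad w_{\le i}\,t\in[w]. \tag{5}$$
The case $i=0$ is the lemma. Start with $f^m=+$ and $g^m=-$.

For $i<m$, let $d$ be the $(i+1)$-st letter of $w$. Write $f'=f^{i+1}$ and $g'=g^{i+1}$, and let $X\neq\emptyset$ be the set on which they differ. All branches not mentioned below are the constant $-$.

*Case 1: $d$ ends a phase, or $j=1$ and $d\notin \mathit{Vals}(x)$.* Then $S_i=T_i=\mathit{Vals}(x)$, this set does not contain $d$, and $S_i+d$ supports $f'$ and $g'$. Let $f^i=\mathit{Node}(S_i,d,h)$ with $h_d=f'$, and define $g^i$ in the same way from $g'$. These trees differ exactly on the words $(d\,e)(dt)$ with $t\in X$ and $e\notin \mathit{Vals}(x)$.

*Case 2: $i$ is split and $d=c$.* Then $K+c$ supports $f'$ and $g'$. Let
$$f^i=\mathit{Node}(K+a,c,h)\quad\text{with } h_c=f',\ h_a=(a\,c)g',$$
$$g^i=\mathit{Node}(K+b,c,h')\quad\text{with } h'_c=g',\ h'_b=(b\,c)f'.$$
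Both residuals after $a$ equal $(a\,c)g'$, and both residuals after $b$ equal $(b\,c)f'$. So the trees differ exactly on the words $(d\,e)(dt)$ with $t\in X$ and $e\notin \mathit{Vals}(y_{j-1})$.

*Case 3: otherwise.* Then $d\in S_i\cap T_i$ and $(S_{i+1},T_{i+1})=(S_i,T_i)$. Let $f^i_d=f'$ and $g^i_d=g'$. The trees differ exactly on the words $dt$ with $t\in X$.

It remains to check (5). For $t\in X$, we know that $w_{\le i}\,dt\in[w]$, which settles Case 3. In Cases 1 and 2, we apply $(d\,e)$ to the part of this word after position $i$. A window that lies entirely on one side keeps its pattern.

For any other window, the part up to position $i$ is $x$ in Case 1. In Case 2, it is $x$ or $y_{j-1}x$, and $\mathit{Vals}(x)\subseteq K$. In each case $(d\,e)$ fixes that part. So the whole window is renamed, and it keeps its pattern. ∎

Every residual of $f^0$ and $g^0$ is constant or a renaming of some $f^i$ or $g^i$. The lower bounds in Theorems 2 and 3 therefore hold already for automata with $O(|u|+m)$ locations.

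**Doubling of Counterexamples.** We will apply the parity argument to blocks inside a word. For this purpose, a block is paired with a permutation that records how the rest of the word is renamed.

A *scheme* of length $n$ assigns a transposition $\tau(x)\in\mathfrak S$ to each word $x$ over $P$ of length less than $n$. A function $F:P^n\times\mathfrak S\to\{+,-\}$ *respects* $\tau$ if
$$F\big(x\cdot\tau(x)y,\ \tau(x)\pi\big)=F(xy,\pi) \tag{6}$$
for all $xy\in P^n$ with $|x|<n$ and all $\pi\in\mathfrak S$.

Every $r$-tree $f$ of depth at least $n$ yields a scheme $\tau_f$, in which $\tau_f(x)$ swaps two values of $P\setminus \mathit{mem}(f_x)$. For every word $t$ of the remaining length, $F(w,\pi)=f(w\cdot\pi t)$ respects $\tau_f$. The scheme does not depend on $t$.

**Lemma 4.** *Let $F$ and $F'$ respect schemes $\tau$ and $\tau'$. Let $Y$ be the set of $w\in P^n$ such that $F(w,\pi)\ne F'(w,\pi)$ for some $\pi$. If $w\in Y$ and $0\le i\le J(w)$, then $Y$ contains at least $2^{J(w)-i}$ words that have exactly $J(w)$ phases and share their first $i$ phases with $w$.*

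*Proof.* We use induction on $J(w)-i$, the case zero being trivial. Let $i<J(w)$. Write $w=xy$, where $x$ consists of the first $i$ phases, and let $\pi$ witness $w\in Y$.

By (6), the set $\{\sigma\in\mathfrak S:F(x\cdot\sigma y,\sigma\pi)=+\}$ is closed under left multiplication by $\tau(x)$. So it has even size. The same holds for $F'$, using $\tau'(x)$. The symmetric difference of the two sets has even size and contains the identity. Hence it contains some $\sigma\ne\mathrm{id}$.

The word $w'=x\cdot\sigma y$ lies in $Y$ and is cut at the same positions as $w$. Its $(i+1)$-st phase differs from that of $w$, because $\sigma$ moves at least two pool values and a phase omits only one. The induction hypothesis for $w$ and for $w'$, with $i+1$, now gives two disjoint sets of $2^{J(w)-i-1}$ words each. ∎

**Proof of Theorem 3.** Under any distribution, one of the $Z(m)$ disjoint cells has probability at most $1/Z(m)$. By Lemmas 3 and 1, the guarantee is at most $1/Z(m)$.

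Conversely, let $f\ne g$ be $r$-trees with empty support. By Lemma 2(a), they differ on some $w\in P^m$. Let $J=J(w)$. We apply Lemma 4 to $F(y,\pi)=f(y)$ and $F'(y,\pi)=g(y)$. With $i=0$, it shows that the trees differ on $2^J$ words with $J$ phases. By (2), Algorithm 2 outputs one of these with probability at least $\frac12\rho^{-m}$.

Now consider the cell distribution. The set on which the trees differ is closed under $\mathfrak S$. If $J=0$, it contains $[w]\cap P^m$, which has probability $1/Z(m)$.

If $J\ge1$, Lemma 4 with $i=1$ gives $2^{J-1}$ separating words with a common first phase. Distinct permutations act differently on that phase, so renaming gives $q!\,2^{J-1}$ distinct separating words. Each has $J$ phases, and hence probability $1/(Z(m)\,q!\,2^{J-1})$. ∎

**From Random to Fixed Tests.** There are doubly exponentially many pairs of trees, so Theorem 2 does not follow from Theorem 3 by a union bound. We sample tests for short blocks and then combine them.

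Call $B\subseteq P^n$ *good* for a pair of schemes $(\tau,\tau')$ if, whenever $F$ respects $\tau$, $F'$ respects $\tau'$ and $F\ne F'$, the two functions differ on $B\times\mathfrak S$.

**Lemma 5.** *There is a constant $c_r$ with the following property. For every $n\ge1$, there is a random set $B\subseteq P^n$, closed under $\mathfrak S$ and of size at most $c_rn\rho^n$, that is good for each fixed pair of schemes with probability at least $\frac12$.*

*Proof.* In one *round*, select each $w\in P^n$ independently with probability $2^{-J(w)}$. Let $B_\nu$ be the union of $\nu$ independent rounds.

Fix $(\tau,\tau')$ and put $E=P^n\times\mathfrak S$. The identities (6) for $\tau$ generate an equivalence on $E$, and a function respects $\tau$ iff it is constant on the classes. The same holds for $\tau'$. Form a bipartite multigraph $\Gamma$ whose vertices are the $\tau$-classes and the $\tau'$-classes. Each element of $E$ is an edge between its two classes.

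A pair $(F,F')$ respecting $(\tau,\tau')$ is the same thing as a two-coloring of the vertices. The functions differ exactly on the edges whose ends have different colors. So $B$ is good if the edges in $B\times\mathfrak S$ form the same connected components as all of $\Gamma$.

Take any vertex set that some edge leaves, and color it $+$ and its complement $-$. By Lemma 4 with $i=0$, there are, for some $J$, at least $2^J$ words with $J$ phases that are first coordinates of leaving edges. One round selects one of these words with probability at least $1-(1-2^{-J})^{2^J}>\frac12$.

Call a component of the spanning subgraph with edges $B_\nu\times\mathfrak S$ *open* if an edge of $\Gamma$ leaves it. In the next round, each open component merges with another with probability at least $\frac12$. So the expected number of open components is multiplied by at most $\frac34$.

Initially there are at most $2|E|=2q!\,q^n$ components. Hence, for some $\nu=O(n)$ that depends only on $n$ and $r$, the set $B_\nu$ is good with probability at least $\frac34$. By (3) and Markov's inequality, $|B_\nu|\le8\nu\rho^n$ with probability at least $\frac34$. Let $B$ be the closure of $B_\nu$ under $\mathfrak S$ if this size bound holds, and let $B=\emptyset$ otherwise. ∎

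**Proof of Theorem 2.** By Lemma 3, a lossless restriction meets every cell. Together with (4), this gives the lower bounds.

*Construction for one pool.* Let $\ell=\lceil\sqrt m\,\rceil$, and write $m=n_1+\dots+n_\ell$ with $1\le n_i\le\ell$. A *profile* consists of one pair of schemes of length $n_i$ for each $i$. There are at most $M=q^{4\ell q^\ell}$ profiles.

Draw sets $B_i\subseteq P^{n_i}$ independently as in Lemma 5, and form the concatenation $B_1\cdots B_\ell$. Say that it *serves* a profile if each $B_i$ is good for the $i$-th pair. It serves a given profile with probability at least $2^{-\ell}$.

Now draw $R=\lceil2^\ell(1+\ln M)\rceil$ such concatenations independently. The probability that some profile is served by none of them is at most $Me^{-R/2^\ell}<1$. Fix an outcome in which every profile is served, and let $W_P$ be the union of the $R$ concatenations. Then
$$|W_P|\le R\,(c_r\ell)^\ell\rho^m=\rho^m\,2^{O(\sqrt m\log m)}.$$

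*Separation.* Suppose that two $r$-trees $f$ and $g$, with arbitrary supports, differ on $w_1\cdots w_\ell\in P^m$, where $|w_i|=n_i$. Put $x_i=w_1\cdots w_{i-1}$. The pairs $(\tau_{f_{x_i}},\tau_{g_{x_i}})$ form a profile. Let $B_1\cdots B_\ell\subseteq W_P$ serve it.

We show, for $i=\ell,\dots,0$, that $f$ and $g$ differ on $w_1\cdots w_i\,t$ for some $t\in B_{i+1}\cdots B_\ell$. For $i=\ell$, take $t$ empty. Given such a $t$ for $i\ge1$, consider
$$F(y,\pi)=f(x_i\,y\cdot\pi t)\qquad\text{and}\qquad F'(y,\pi)=g(x_i\,y\cdot\pi t).$$
These functions respect the $i$-th pair of schemes, and they differ at $(w_i,\mathrm{id})$. Since $B_i$ is good, they also differ at some $(y,\pi)$ with $y\in B_i$. The sets $B_j$ are closed under $\mathfrak S$, so $y\cdot\pi t\in B_i\cdots B_\ell$. This is the statement for $i-1$. For $i=0$, it says that $f$ and $g$ differ on $W_P$.

*Prefixes.* Fix a list of $q$ values outside $\mathit{Vals}(u)$. Complete each subset of $\mathit{Vals}(u)$ of size at most $q$ to a pool, using an initial part of this list. This gives at most $(k+1)^q$ pools.

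By Lemma 2(b), two distinct $r$-trees supported by $\mathit{Vals}(u)$ differ on a word with at most $q$ values. After renaming the values outside $\mathit{Vals}(u)$, this is a word over one of the pools. So the union of the sets $W_P$ over these pools is lossless.

*Asymptotics.* Put $\delta=q-\rho\in(0,1)$. Equation (1) says that $\prod_{i=2}^{q}(1-\delta/i)=\frac12$. Taking logarithms gives $\ln2=\delta\,(\ln r+O(1))$, and hence $\delta=(1+o(1))/\log_2r$. ∎
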